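# Branchings Approximate Polytrees: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta showed that the negative log-likelihood of the optimal branching (Chow-Liu tree) is at most $7/2+\frac12\log(U/L)$ times that of the optimal polytree, where $U$ and $L$ are the largest and smallest entropies of a single variable. We prove this, with $2$ in place of $7/2$, by summing one inequality over the nodes. Two supplements follow. The same argument shows that the worst-case ratio grows as $\log(U/L)/\log\log(U/L)$, and a short reduction reproves the companion hardness result.

## 1 Introduction

The difficulty of learning a probabilistic net depends on which graphs are allowed. The best *branching*, an acyclic graph in which no node has two parents, can be found quickly (Edmonds, 1967; Chow and Liu, 1968), whereas the problem for general acyclic graphs is NP-hard (Chickering, 1996). In between lie the *polytrees*, the directed graphs which become forests when directions are ignored. How much is lost by settling for a branching instead of a polytree?

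Fix an arbitrary distribution on finite-valued variables $X_1,\ldots,X_n$, such as the empirical distribution of a data set. A structure which gives each node $Z$ the parent set $\Pi_Z$ has *cost*, or negative log-likelihood,

$$\sum_Z H(Z\mid\Pi_Z).$$

The main theorem of Dasgupta (1999, Theorem 5) says that the optimal branching costs at most $7/2+\frac12\log(U/L)$ times as much as the optimal polytree. His proof, the only earlier one we know, deletes all but one parent of each node and bounds the damage in three stages:

1. An induction over ancestor subtrees gives a bound logarithmic in their size.
2. A rewiring of the graph reduces the problem to components with one sink.
3. Each component is cut where its accumulated cost passes $U$. Three classes of nodes are then charged separately, one of them by a refinement of the first stage.

We keep the idea of deleting parents and replace all three stages by a local argument. Root the polytree anywhere. Along each edge that points towards the root, the parent pays the child an amount depending only on the parent's entropy. Every node can cover its own payment and its deleted parents out of what it receives, plus a fixed multiple of its own cost. When we sum over the nodes, the payments cancel.

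The whole proof is in Sections 2.1 and 2.2. The rest of the paper is supplementary. Section 2.3 finds the true growth rate of the ratio, which corrects Dasgupta's claim that logarithmic growth is necessary. Section 3 reproves his hardness theorem.

Some ingredients are familiar. Our payment is a truncated form of the $x\log x$ potential commonly used to analyze merging smaller sets into larger ones, and Dasgupta's Lemma 2 is an estimate of the same family. Rooting the underlying forest is also standard; Harviainen, Sommer and Sorge (2026) do so to analyze a dynamic program. Their paper, like those of Gaspers et al. (2012) and Grüttemeier, Komusiewicz and Morawietz (2021), concerns maximizing arbitrary local scores, and its approximation ratios do not refer to the cost above.

## 2 An approximation guarantee

**Definition.** *Let $U=\max_i H(X_i)$ and $L=\min_i H(X_i)$.* We assume $L>0$, since otherwise the guarantee is vacuous.

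**Notation.** Let $H^*$ and $B^*$ be the costs of the optimal polytree and the optimal branching. Parents always refer to a fixed optimal polytree. Write $\Delta(Z)=H(Z\mid\Pi_Z)$, so that $H^*=\sum_Z\Delta(Z)$. Logarithms are base two unless marked otherwise.

Deleting a parent costs at most its entropy. That is, for any $S\subseteq\Pi_Z$, the chain rule gives

$$H(Z\mid S)\;\le\;H(Z,\Pi_Z\mid S)\;\le\;\Delta(Z)+\sum_{Y\in\Pi_Z\setminus S}H(Y).\tag{1}$$

### 2.1 A payment function

What amount $\phi(x)$ should a node of entropy $x$ pay?

**Example 1.** Suppose $Z$ is determined by two parents of entropy $a$. It receives $2\phi(a)$. Deleting a parent may cost $a$, and $Z$ may have entropy as large as $\min\{2a,U\}$. So we want $a+\phi(2a)\le2\phi(a)$, with $\phi$ constant beyond $U$. ∎

**Definition.** *Let $f(x)=\frac x2\log\frac{4U}{x}$, with $f(0)=0$, and put*

$$\phi(x)=f(\min\{x,U\}),\qquad K=\frac{\phi(L)}{L}=1+\frac12\log\frac UL .$$

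**Lemma 1.** *The function $\phi$ is concave and nondecreasing on $[0,\infty)$, and for $a,b\ge0$:*

*(a) $a\le\phi(a)$ if $a\le U$;*

*(b) $\phi(b+a)\le\phi(b)+\phi(a)-a$ if $a\le\min\{b,U\}$;*

*(c) $\phi(b+a)\le\phi(b)+Ka$ if $b+a\ge L$.*

*Proof.* Since $f$ is concave and $f(U)=f(2U)=U$, it is nondecreasing on $[0,U]$ and at least $U$ on $[U,2U]$. Hence $\phi$ is concave and nondecreasing, and $\phi\le f$ on $[0,2U]$. Part (a) is immediate from the formula. For (b), concavity gives

$$\phi(b+a)-\phi(b)\;\le\;\phi(2a)-\phi(a)\;\le\;f(2a)-f(a)\;=\;\phi(a)-a.$$

For (c), write $\phi(b+a)=rb+ra$. As $\phi(x)/x$ is nonincreasing, $rb\le\phi(b)$ and $r\le K$. ∎

### 2.2 The main bound

Ignoring directions, choose any root in each component of the polytree. For a non-root $Z$, let $\mathrm{next}(Z)$ be its neighbor on the path to the root.

**Definition.** *If $\mathrm{next}(Z)$ is a child of $Z$, then $Z$ pays that child $\phi(H(Z))$. There are no other payments. If $\mathrm{next}(Z)$ is a parent of $Z$, call $Z$ exceptional. All other nodes, including the roots, are ordinary.*

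Every neighbor $Y$ of $Z$ other than $\mathrm{next}(Z)$ has $\mathrm{next}(Y)=Z$. So an ordinary node is paid by all its parents. An exceptional node is paid by all its parents except $\mathrm{next}(Z)$, and itself pays nothing.

**Theorem 2.** *For every distribution, $B^*\le\left(2+\frac12\log\frac UL\right)H^*$.*

*Proof.* Form a branching as follows. An exceptional node $Z$ keeps only the parent $\mathrm{next}(Z)$. An ordinary node keeps only a parent of largest entropy, if it has any parents. Let $C(Z)$ be the sum of the entropies of the parents deleted at $Z$. By (1), the branching costs at most $H^*+\sum_Z C(Z)$.

Write $\mathrm{in}(Z)$ and $\mathrm{out}(Z)$ for the amounts that $Z$ receives and pays. We claim that

$$C(Z)+\mathrm{out}(Z)\;\le\;\mathrm{in}(Z)+K\Delta(Z).\tag{2}$$

If $Z$ is exceptional, then $\mathrm{out}(Z)=0$, and by (a) each deleted parent pays $Z$ at least its own entropy. So (2) holds.

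If $Z$ is ordinary, let $h_1\ge\cdots\ge h_l$ be the entropies of its parents, where $l\ge0$, and let $s$ be their sum. Taking $S=\emptyset$ in (1) gives $L\le H(Z)\le s+\Delta(Z)$. Therefore

$$\begin{aligned}
\mathrm{out}(Z)\;\le\;\phi(s+\Delta(Z))
&\;\le\;\phi(s)+K\Delta(Z)\\
&\;\le\;\sum_{i\ge1}\phi(h_i)-\sum_{i\ge2}h_i+K\Delta(Z)\\
&\;=\;\mathrm{in}(Z)-C(Z)+K\Delta(Z).
\end{aligned}$$

The first line uses monotonicity and (c). The second adds $h_2,\ldots,h_l$ to $h_1$ one at a time, applying (b) at each step. This proves (2).

Now sum (2) over all nodes. Each payment appears once on each side, so $\sum_Z C(Z)\le KH^*$, and $B^*\le(1+K)H^*$. ∎

**Remark.** Besides Dasgupta's Theorem 5, this implies his Theorem 1, the bound $1+U/L$, because $\frac12\log x\le x-1$ for $x\ge1$.

### 2.3 The true rate of growth

So far we have only deleted edges. We can also reverse them. Any forest becomes a branching when each component is directed away from one of its nodes. As Chow and Liu (1968) observed, the resulting cost depends only on the undirected forest:

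$$\sum_Z H(Z)-\sum_{\text{edges }\{Y,Z\}}I(Y;Z).\tag{3}$$

This lets us keep several edges into each node.

**Theorem 3.** *For every integer $k\ge1$, $B^*\le\left(k+1+\log_{ek}\frac UL\right)H^*$.*

*Proof.* Let each ordinary node keep its $k$ parents of largest entropy, or all its parents if it has fewer. Exceptional nodes keep only $\mathrm{next}(Z)$, and $C(Z)$ is again the sum of the entropies of the deleted parents.

This time take $\phi(x)=x\log_{ek}(ekU/x)$ on $[0,kU]$, constant thereafter, and $K=\phi(L)/L=1+\log_{ek}(U/L)$. Since $\phi'(x)=\max\{0,\log_{ek}(kU/x)\}$, this function is concave and nondecreasing, and (a) and (c) hold as before. For $0<a\le U$ and $b\ge ka$,

$$\phi(b+a)-\phi(b)\;\le\;a\,\phi'(ka)\;=\;\phi(a)-a.$$

In the proof of (2), use this in place of (b) when adding $h_i$ with $i>k$, and use subadditivity of $\phi$ when $i\le k$. Summing again gives $\sum_Z C(Z)\le KH^*$.

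It remains to evaluate (3) on the kept edges. For ordinary $Z$, let

$$\delta(Z)=\Delta(Z)+\sum_{Y\in\Pi_Z}H(Y)-H(Z).$$

Then $\delta(Z)\ge H(\Pi_Z\mid Z)\ge0$, so $I(Y;Z)\ge H(Y)-\delta(Z)$ for every parent $Y$. Each such parent is itself ordinary and has $\mathrm{next}(Y)=Z$. Thus, when $\delta$ is summed over ordinary nodes, each term $+H(Y)$ occurs at most once and is cancelled by $-H(Y)$. Putting $\delta=0$ at exceptional nodes, we get $\sum_Z\delta(Z)\le H^*$.

If $Z$ keeps parents $Y_1,\ldots,Y_m$ with $m\ge1$, then by (1) its share of (3) is

$$H(Z\mid Y_1)-\sum_{i=2}^m I(Y_i;Z)\;\le\;\Delta(Z)+C(Z)+(k-1)\delta(Z).$$

A node without parents contributes $\Delta(Z)$. Summing gives $B^*\le(k+K)H^*$. ∎

Write $R=U/L$. As $R\to\infty$, the choice $k=\lceil\log R/(\log\log R)^2\rceil$ yields

$$\frac{B^*}{H^*}\;\le\;(1+o(1))\,\frac{\log R}{\log\log R}.\tag{4}$$

**Example 2.** Take a complete $k$-ary tree of depth $d$, with $k\ge2$, directed from the leaves to the root. The leaves are independent fair bits. A node with parents $Y_1,\ldots,Y_k$ is the bit string

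$$Z=(Y_1\oplus Y_2,\ldots,Y_1\oplus Y_k).$$

Once any one parent is fixed, $Z$ is a bijective function of the others. By induction, a node at height $j$ is uniform on $(k-1)^j$ bits and is independent of each single ancestor. Nodes with disjoint subtrees are also independent. So the variables are pairwise independent, and every branching costs $\sum_Z H(Z)$. The tree itself costs $k^d$, which equals the joint entropy and is therefore optimal. Hence

$$\frac{B^*}{H^*}=\sum_{j=0}^d\left(1-\frac1k\right)^j,\qquad R=(k-1)^d.$$

With $k=2$ we have $R=1$ and ratio $2-2^{-d}$, so the additive constant in Theorem 2 cannot be lowered. With $k=\lceil d\log d\rceil$, both the ratio and $\log R/\log\log R$ are $(1+o(1))d$, so (4) is sharp. ∎

**Remark.** At the end of his Section 2.3, Dasgupta offers a binary tree of exclusive-ors as an example with ratio $\Theta(\log R)$. That calculation accounts for deleting edges but not for reversing them. If his tree is rooted at its sink, the proof of Theorem 3 with $k=2$ deletes nothing, and shows that the ratio is at most $2$.

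## 3 A short hardness proof

A *2-polytree* is a polytree with at most two parents per node. The following is Dasgupta's Theorem 6. We borrow two of his devices: chaining nodes together, and filling a node's parent slots with dummy parents. Gaspers et al. (2012) and Harviainen et al. (2026) give related reductions in which the scores may be chosen freely. Here the scores must be entropies, and we build them from fair bits.

**Theorem 4.** *For some constant $c>1$, it is NP-hard to find a 2-polytree of cost at most $c$ times that of the best 2-polytree.*

*Proof.* We reduce from bounded three-dimensional matching. The input is a set of triples $T\subseteq E_1\times E_2\times E_3$, where the $E_i$ are disjoint and every element lies in one, two or three triples. A matching is a set of pairwise disjoint triples; let $\nu$ be the largest size of one. For some fixed $\epsilon>0$, finding a matching of size at least $(1-\epsilon)\nu$ is NP-hard (Kann, 1991; Arora et al., 1998). Each triple meets at most six others, so $|T|\le7\nu$.

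The distribution consists of independent gadgets, each handing bits to three nodes. The value of a node is the list of bits it is handed. By independence, the cost of a structure is a sum of contributions from the gadgets. Below, $x,y,x',y'$ are fresh independent fair bits in each gadget.

- A *parity gadget* hands its nodes $x$, $y$ and $x\oplus y$. It is *used* if one of them, the *head*, has the other two as parents. It contributes $2$ if used and $3$ otherwise.

- A *forcing gadget* $(P,Q\Rightarrow V)$ hands $(x,x')$ to $P$, $(y,y')$ to $Q$, and $(x,y,x'\oplus y')$ to $V$. With no edges it contributes $7$. It is *obeyed* if $P$ and $Q$ are the parents of $V$, and then it contributes $4$. Any other arrangement has at most two edges among these nodes and saves at most one bit per edge, so it contributes at least $5$.

Create a node for each element, and put a parity gadget on each triple. For each $v\in E_2\cup E_3$, add a *blocker* $(P_v,Q_v\Rightarrow v)$ with new nodes $P_v,Q_v$. List $E_1$ as $u_1,\ldots,u_m$, and for each $i<m$ add a *link* $(u_i,u_{i+1}\Rightarrow W_i)$ with a new node $W_i$. There are $g\le3|T|$ forcing gadgets. Set $N=3|T|+4g$, so that $N\le105\nu$.

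Given a maximum matching, obey every forcing gadget, and add $v\to u\leftarrow w$ for each matched triple $(u,v,w)$. The links form a path, and each blocker is attached to it by at most one edge. This is a 2-polytree of cost $N-\nu$.

Conversely, suppose a 2-polytree uses $t$ triples and disobeys $p$ blockers and $q$ links. Its cost is at least $N-t+p+q$. Since no node has three parents, used triples have distinct heads, and a head in $E_2\cup E_3$ disobeys its blocker. Discard the at most $p$ triples with such heads.

The edges of the obeyed links join $E_1$ into $q+1$ components. Add the edges of the remaining used triples, one triple at a time. A triple which shares an element with an earlier one must merge two components that meet $E_1$, since otherwise it would close a cycle. This happens at most $q$ times. Discarding these triples too leaves a matching of size at least $t-p-q\ge N-\text{cost}$.

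So a 2-polytree of cost at most $(1+\epsilon/105)(N-\nu)$ yields a matching of size at least $\nu-\epsilon N/105\ge(1-\epsilon)\nu$. Take $c=1+\epsilon/105$. ∎

**Remark.** Like Dasgupta, we have given the learner exact entropies. An explicit data set works too. Any three nodes depend on at most $30$ of the underlying bits, so a $30$-wise independent sample space gives every 2-polytree the same cost. Such a space can be constructed in polynomial time (Alon, Babai and Itai, 1986).

## 4 Questions for further work

Example 2 shows that branchings cannot achieve a ratio independent of $U/L$. Can an efficient algorithm do so by returning a general polytree?

The reduction in Section 3 uses the limit of two parents, both for the blockers and to keep the heads distinct. Is there an equally short reduction when the number of parents is unrestricted?
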